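# Nearly Optimal Lower Bounds for $k$-median and $k$-means Coresets with Arbitrary Points and Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for $(k,z)$-clustering is a small weighted point set that reproduces, within a factor $1\pm\varepsilon$, the cost of every choice of $k$ centers. In Euclidean space it may use points outside the input and an additive offset. For such coresets, Cohen-Addad, Larsen, Saulpic, and Schwiegelshohn [STOC'22] proved a lower bound of $\Omega(k/\varepsilon^2)$. The stronger bounds of Huang, Li, and Wu [STOC'24] and of Hu, Huang, Li, and Xu [2026] apply only to subsets of the input.

We close the gap for unrestricted coresets, for every fixed $z\ge1$, all $k\ge 2$ and all $0<\varepsilon<1/2$:

- A coreset with arbitrary points and an offset needs $\tilde\Omega\big(k\varepsilon^{-2}\min(\varepsilon^{-z},k^{z/(z+2)})\big)$ points. This matches the known upper bounds up to polylogarithmic factors.
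- The bound still holds if the weights are arbitrary real numbers, and even if each coreset point contributes its own function of the distance to the nearest center.

The proof uses Riesz products to build two distributions that no coreset point can tell apart, while the input can.

## 1 Introduction

In the Euclidean $(k,z)$-clustering problem we are given a finite set $P\subset\mathbb R^d$ and look for a set $\mathcal S$ of $k$ centers minimizing
$$\mathrm{cost}(P,\mathcal S)=\sum_{p\in P}\mathrm{dist}(p,\mathcal S)^z .$$
The choices $z=1$ and $z=2$ give $k$-median and $k$-means. A coreset with offset consists of points $y_1,\dots,y_t\in\mathbb R^d$, weights $w_h\geq 0$ and a number $\Delta$ such that
$$\Delta+\sum_{h=1}^t w_h\,\mathrm{dist}(y_h,\mathcal S)^z\in(1\pm\varepsilon)\,\mathrm{cost}(P,\mathcal S)\qquad\text{for all }\mathcal S .$$

The freedom to leave the input is useful. For $k=1$ and $z=2$, the centroid and an offset give an exact coreset of size one. Several constructions for general $k$ also move or project the input points [HK07, FSS20, SW18]. Accordingly, Cohen-Addad, Larsen, Saulpic, and Schwiegelshohn [CLSS22] proved their $\Omega(k\varepsilon^{-2})$ lower bound for arbitrary points and offsets. They conjectured that it is tight.

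For coresets that are *subsets* of $P$, the conjecture is false, and the optimal size is now known up to polylogarithmic factors [HLW24, HHLX26]. Those proofs write the error as $\sum_{p\in P}(w(p)-1)\,\mathrm{dist}(p,\mathcal S)^z$ and use that many coefficients equal $-1$. They give no control over the contribution of a point outside $P$. To our knowledge, $\Omega(k\varepsilon^{-2})$ has remained the best bound in the model of [CLSS22]. For $k$-means, this left open whether new points can save a factor as large as $\varepsilon^{-2}$.

We show that, in the worst case, they save at most polylogarithmic factors.

### 1.1 Our Results

| Problem | Upper bound | Previous lower bound, arbitrary points | Our lower bound, arbitrary points |
|---|---|---|---|
| $k$-median | $\tilde O(\min(k\varepsilon^{-3},k^{4/3}\varepsilon^{-2}))$ | $\Omega(k\varepsilon^{-2})$ | $\tilde\Omega(\min(k\varepsilon^{-3},k^{4/3}\varepsilon^{-2}))$ |
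| $k$-means | $\tilde O(\min(k\varepsilon^{-4},k^{3/2}\varepsilon^{-2}))$ | $\Omega(k\varepsilon^{-2})$ | $\tilde\Omega(\min(k\varepsilon^{-4},k^{3/2}\varepsilon^{-2}))$ |

*Table 1: The upper bounds are from [CLSS22, CLSSS22] and the previous lower bounds from [CLSS22].*

Our lower bound applies to *generalized coresets* (Definition 1), which estimate the cost by
$$\Delta+\sum_{h=1}^t f_h(\mathrm{dist}(y_h,\mathcal S)).$$
The functions $f_h$ are arbitrary, provided they are Borel and bounded on bounded sets. Taking $f_h(x)=w_hx^z$ gives coresets whose weights have any sign and magnitude. Taking $f_h(x)=w_h(x^2+u_h^2)^{z/2}$ gives coreset points with an appended coordinate, as in [SW18].

**Theorem 1.** *For every real $z\ge1$ there is $c_z>0$ such that the following holds. For every integer $k\ge2$ and every $0<\varepsilon<1/2$, there is a finite set $P\subset\mathbb R^d$, with $d\le\varepsilon^{-O(z)}$, for which every generalized $(\varepsilon,k,z)$-coreset has size at least*
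$$c_z\cdot\frac{k\,\varepsilon^{-2}\min\big(\varepsilon^{-z},\,k^{z/(z+2)}\big)}{\log^{8z+16}(1/\varepsilon)} .$$

The centroid example shows that the condition $k\ge2$ is needed.

For a fixed positive integer $z$, every finite Euclidean point set has a coreset of size $\tilde O(k\varepsilon^{-z-2})$ [CLSS22] and one of size $\tilde O(k^{(2z+2)/(z+2)}\varepsilon^{-2})$ [HLW24, Theorem 1.4]. We therefore obtain the following.

**Corollary 2.** *For every fixed positive integer $z$, all $k\ge2$ and all $0<\varepsilon<1/2$, the optimal worst-case size of a Euclidean coreset with arbitrary points and an offset is $\tilde\Theta\big(k\varepsilon^{-2}\min(\varepsilon^{-z},k^{z/(z+2)})\big)$. The same holds for generalized coresets.*

We have not optimized the power of the logarithm. For subset coresets, [HLW24, HHLX26] lose fewer logarithms. When $k$ is below a fixed power of $\log(1/\varepsilon)$, the bound of [CLSS22] remains the better one in its model.

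### 1.2 Overview of our Techniques

**The subinstance.** We use the layout of [HLW24] in the form given in [HHLX26]. Let $R=\sqrt m$. There are about $R^z$ blocks, each with $m$ anchors at mutual distance $\Theta(R)$. Next to each anchor sit $q$ points for each of about $mR^z$ labels. A solution serves all blocks but one from their anchors, and spends one center per label on the remaining *active* block.

In our version every point has its own binary *signature* $\pi_v$, which records its anchor within the block and a codeword. The center of a label is steered by a vector $c$. Any point $y$, in the input or not, sees $c$ only through one inner product $\langle\pi(y),c\rangle$. The proof has three steps.

1. The line spanned by $\pi(y)$ passes close to at most one signature. A small coreset thus leaves half of the signatures uncovered.

2. Consider the signed measure with density $\kappa(c)\sum_v\cos\langle\pi_v,c\rangle$, where $v$ ranges over the uncovered points of a label and $\kappa$ has a narrowly supported Fourier transform. Its projection along each coreset point is exactly zero. However, its total variation is about $\sqrt{mq}$, which loses a factor $m$ in the final bound. We replace the sum over anchors by a mixture of products over anchors, of total variation $\tilde O(\sqrt q)$. The products create new frequencies. The mixture cancels those that involve few anchors, and random dilations move the others away from the coreset.

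3. These measures have unbounded support, and unbounded weights rule out truncating them. We prove an integral identity that extracts the same quantity from a coreset no matter how far the centers are shrunk towards the origin. It lets us use arbitrarily large $c$ with solutions that stay in a fixed ball.

**Combining the subinstances.** For large $k$ we take distant copies of the subinstance. A remote coreset point might interact with many copies. Two additional centers per copy prevent this.

## 2 Related Work

| Reference | Coreset points | Lower bound |
|---|---|---|
| Huang, Vishnoi [HV20] | arbitrary | $\Omega(k\min(d,2^{z/20}))$ |
| Cohen-Addad, Larsen, Saulpic, Schwiegelshohn [CLSS22] | arbitrary | $\Omega(k\varepsilon^{-2})$ |
| Huang, Li, Wu [HLW24] | input only | $\Omega(\min(k\varepsilon^{-z-2},k^{(2z+3)/(z+2)}\varepsilon^{-1}))$ |
| Hu, Huang, Li, Xu [HHLX26] | input only | $\tilde\Omega(\min(k\varepsilon^{-z-2},k^{(2z+2)/(z+2)}\varepsilon^{-2}))$ |
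| **This paper** | arbitrary | $\tilde\Omega(\min(k\varepsilon^{-z-2},k^{(2z+2)/(z+2)}\varepsilon^{-2}))$ |

*Table 2: Lower bounds for Euclidean $(k,z)$-clustering. For small dimensions, see [HHHW23].*

The closest work is [HHLX26]. Besides the layout of the instance, we take from it the use of limited independence and the idea of subtracting the errors of two queries. Reserving a direction orthogonal to both the input and the coreset is an idea from [CLSS22].

Harmonic analysis has been used for related lower bounds on zonotope approximation [BLM89] and on subspace sketches [LWW21]. Eldan and Shamir [ES16] multiplied by a band-limited function to confine the spectrum of a sum of ridge functions to tubes around lines, and the starting point of our second step is a dual form of their idea. Averaging Riesz products to suppress their higher-order terms comes from the theory of Sidon sets; see Drury [Dru70] and Méla [Mél82].

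### 2.1 Roadmap

Section 3 fixes notation. Section 4.1 collects four technical lemmas, Section 4.2 analyzes the subinstance, and Section 4.3 proves Theorem 1.

## 3 Preliminaries

Logarithms are in base two. Constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $z$, and a tilde also hides powers of $\log(k/\varepsilon)$. The *oscillation* of a function on a set is its supremum minus its infimum.

For a finite signed measure $\lambda$, we write $\lambda_+$ and $\lambda_-$ for its positive and negative parts. We let $|\lambda|=\lambda_++\lambda_-$ and denote the total mass of $|\lambda|$ by $\|\lambda\|$. The Fourier transform is $\hat\lambda(\theta)=\int e^{\mathrm i\langle\theta,c\rangle}d\lambda(c)$.

**Definition 1.** An *estimator of size $t$* in $\mathbb R^d$ is a map
$$E(\mathcal S)=\Delta+\sum_{h=1}^t f_h(\mathrm{dist}(y_h,\mathcal S)),$$
where $\Delta\in\mathbb R$, $y_h\in\mathbb R^d$, and each $f_h:[0,\infty)\to\mathbb R$ is Borel and bounded on bounded sets. It is a *generalized $(\varepsilon,k,z)$-coreset* for $P$ if
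$$|E(\mathcal S)-\mathrm{cost}(P,\mathcal S)|\le\varepsilon\,\mathrm{cost}(P,\mathcal S)$$
for every set $\mathcal S\subset\mathbb R^d$ of $k$ centers.

The guarantee extends to all $\mathcal S$ with $1\le|\mathcal S|\le k$, because adding sufficiently remote centers changes neither side.

## 4 Lower Bounds for Generalized Coresets

### 4.1 Technical lemmas

In this subsection $r\ge10$ is an integer, $W=16r$ and $D=2r^2$.

**Lemma 1.** *There is a probability density $\kappa$ on $\mathbb R$ such that $\hat\kappa(\theta)=0$ for $|\theta|\ge1/4$ and $\int_{|s|>W}|s|\,\kappa(s)\,ds\le2^{-r}$.*

*Proof.* Let $\kappa(s)$ be proportional to $(\sin u/u)^{2r}$, where $u=s/(8r)$. As a function of $s$, this expression is the characteristic function of a sum of $2r$ independent uniform variables on $[-\frac1{8r},\frac1{8r}]$. The sum has a continuous density that vanishes outside $(-1/4,1/4)$. By Fourier inversion, $\hat\kappa$ is proportional to that density.

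For $|u|\le r^{-1/2}$ we have $(\sin u/u)^{2r}\ge(1-u^2/6)^{2r}\ge2/3$. So $\int(\sin u/u)^{2r}du\ge r^{-1/2}$, and
$$\int_{|s|>W}|s|\,\kappa(s)\,ds\le8r\cdot\sqrt r\cdot2\int_2^\infty u^{1-2r}du=\frac{32r^{3/2}}{r-1}\,4^{-r}\le2^{-r}.\qquad\square$$

For a vector $c$ we write $\kappa(c)=\prod_i\kappa(c_i)$. Then $\hat\kappa(\theta)=0$ whenever $\|\theta\|_\infty\ge1/4$. In particular, on integer vectors $\hat\kappa$ is the indicator of $0$.

**Lemma 2.** *For $n\le2^r$ there are distinct vectors $x_1,\dots,x_n\in\{0,1\}^{2D}$, each with exactly $D$ ones, such that for every $U\subseteq[n]$ and $\omega\in\{1,2\}$,*
$$\int\Big|\sum_{v\in U}e^{\mathrm i\omega\langle x_v,\xi\rangle}\Big|^{2r}\kappa(\xi)\,d\xi\le(r|U|)^r .$$

*Proof.* Pick $n$ vectors of $\mathbb F_2^D$ one by one, avoiding all sums of at most $2r-1$ earlier vectors, the empty sum included. Each choice excludes at most $n^{2r-1}<2^D$ vectors. Every set of at most $2r$ chosen vectors is then linearly independent. Append to each vector its complement.

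The integral counts the tuples $(v_1,\dots,v_{2r})\in U^{2r}$ with $x_{v_1}+\dots+x_{v_r}=x_{v_{r+1}}+\dots+x_{v_{2r}}$. Reducing modulo two shows that every index occurs an even number of times in such a tuple. Its positions can therefore be matched into pairs with equal indices. The count is at most $(2r-1)!!\,|U|^r\le(r|U|)^r$. $\square$

**Lemma 3.** *There is a signed measure $\mu$ on $[-1,1]$ with $\|\mu\|\le r$ such that $\int\phi\,d\mu=\phi'(0)$ for every complex polynomial $\phi$ of degree at most $r$.*

*Proof.* Bernstein's inequality states that $|\phi'(0)|\le r\max_{[-1,1]}|\phi|$ for real polynomials of degree at most $r$. Extend the functional $\phi\mapsto\phi'(0)$ to $C[-1,1]$ by Hahn–Banach and represent it by a measure. The complex case follows by linearity. $\square$

The next identity is useful because its right-hand side does not depend on $\eta$.

**Lemma 4.** *Let $g:\mathbb R\to\mathbb R$ be Borel and bounded on bounded sets, and let $\chi(b,\sigma)$ be smooth with compact support. For all $a\in\mathbb R$ and $\eta>0$,*
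$$\iint g\big(b+\eta\min(0,a-\sigma)\big)\,\big(\partial_b\chi+\eta^{-1}\partial_\sigma\chi\big)\,db\,d\sigma=\iint_{\sigma<a}g(b)\,\partial_b\chi\,db\,d\sigma .$$

*Proof.* The region $\sigma<a$ contributes the right-hand side plus $\eta^{-1}\int g(b)\chi(b,a)\,db$. In the region $\sigma>a$, substitute $b=u+\eta(\sigma-a)$. The integrand becomes
$$\eta^{-1}g(u)\,\frac{d}{d\sigma}\chi\big(u+\eta(\sigma-a),\sigma\big),$$
so this region contributes $-\eta^{-1}\int g(u)\chi(u,a)\,du$. $\square$

### 4.2 A subinstance

Let $r=\lceil C\log(1/\varepsilon)\rceil$, where $C$ is a large constant depending only on $z$. No constant hidden in this subsection depends on $C$. Let $m,q$ be positive integers with
$$mq\le\varepsilon^{-2}r^{-16},\tag{1}$$
and put
$$R=\sqrt m,\qquad N=\lceil R^z\rceil,\qquad K=mN,\qquad n=NKmq,\qquad H=2DW=64r^3 .$$
By (1), all these quantities, as well as $r$, are at most $\varepsilon^{-O(z)}$. Since $2^r\ge\varepsilon^{-C}$, a large enough $C$ ensures
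$$r\ge10,\qquad n(r+2)\le2^r,\qquad R^{z+1}K(m+2D)q\le\varepsilon2^r.\tag{2}$$

**Definition 2.** The subinstance $P_0$ lies in $\mathbb R^d=\mathbb R^N\times\mathbb R^K\times\mathbb R^m\times\mathbb R^{2D}\times\mathbb R^n$. Its points are indexed by the $n$ tuples $v\in[N]\times[K]\times[m]\times[q]$. The first three entries $i,\ell,j$ of $v$ are its *block*, *label* and *direction*. Give each $v$ its own vector $x_v$ from Lemma 2, and set
$$p_v=\big(2Re_i,\ e_\ell,\ Re_j,\ x_v/\sqrt D,\ 0\big).$$
The *anchor* of $p_v$ is $a_{i,j}=(2Re_i,0,Re_j,0,0)$.

Every point has $\|p_v\|^2=5R^2+2\le(3R)^2$ and is at distance $\sqrt2$ from its anchor.

A solution is *local* if it has between $1$ and $2K$ centers, all of norm at most $3R$. A local solution costs at most $(6R)^z$ per point of $P_0$. It is *cheap* if its total cost on $P_0$ is at most $2\cdot6^zn$. For example, the set of all anchors is cheap.

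**Lemma 5.** *Let $E$ be an estimator of size $t\le n/2$, and let $\mathrm{err}(\mathcal S)=E(\mathcal S)-\mathrm{cost}(P_0,\mathcal S)$. The following cannot both hold:*

*(i) the oscillation of $\mathrm{err}$ on cheap solutions is at most $16\cdot6^z\varepsilon n$;*

*(ii) the oscillation of $\mathrm{err}$ on local solutions is at most $16\cdot6^z\varepsilon nR^z$.*

The rest of this subsection proves Lemma 5. Fix $E$, with points $y_h$ and functions $f_h$, and assume that (i) and (ii) hold.

**Step One.** The *signature* of $y=(y^{(1)},\dots,y^{(5)})\in\mathbb R^d$ is
$$\pi(y)=\big(y^{(3)}/R,\ \sqrt D\,y^{(4)}\big)\in\mathbb R^{m+2D}.$$
The signatures $\pi_v:=\pi(p_v)=(e_j,x_v)$ are distinct nonzero binary vectors. We say that $y$ *covers* $v$ if $\|\tau\pi(y)-\pi_v\|_\infty<1/4$ for some real $\tau$.

**Lemma 6.** *Every $y\in\mathbb R^d$ covers at most one index.*

*Proof.* Suppose $\|\tau\pi(y)-\pi_v\|_\infty<1/4$. The entries of $\tau\pi(y)$ lie in $(3/4,5/4)$ where $\pi_v$ is one, and in $(-1/4,1/4)$ elsewhere. So $\pi_v$ is the indicator of the entries of $\pi(y)$ whose absolute value exceeds $\|\pi(y)\|_\infty/2$. This determines $v$. $\square$

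At least $n/2$ indices are thus covered by no $y_h$. Choose a block containing at least $n/(2N)$ of them, and call this block and its points *active*. Let $U$ be the set of uncovered active indices. Since $N\le2R^z$,
$$|U|\ge \frac{n}{4R^z}.\tag{3}$$

**Step Two.** We now construct two distributions that look identical to every $y_h$. The first task is to choose a frequency $\omega_j\in\{1,2\}$ for each direction $j$.

Given $\omega$ and $\theta\in\mathbb R^{m+2D}$, call $j\in[m]$ *quiet* if $|\theta_j|<1/4$, and *loud* if $\big||\theta_j|-\omega_j\big|<1/4$. Call $\theta$ *resonant* if every $j\in[m]$ is quiet or loud and more than $r$ of them are loud.

**Lemma 7.** *There is $\omega\in\{1,2\}^m$ such that no real multiple of any $\pi(y_h)$ is resonant.*

*Proof.* We may assume $m>r$. Draw $\omega$ uniformly at random and fix $h$. Let $j_0,\dots,j_r$ index the $r+1$ largest of the first $m$ entries of $\pi(y_h)$, in nonincreasing order of absolute value.

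If a multiple of $\pi(y_h)$ is resonant, then these entries of the multiple exceed $3/4$ in absolute value, so they are all loud. This forces $\omega_{j_0}\ge\dots\ge\omega_{j_r}$, an event of probability $(r+2)2^{-r-1}$. A union bound over $h$, using (2), finishes the proof. $\square$

Fix such an $\omega$. Put $\psi(s)=\cos s+\cos2s$ and $V=2r^{3/2}\sqrt q$.

**Lemma 8.** *For each label $\ell$ there are probability measures $\nu_\ell^+,\nu_\ell^-$ on $\mathbb R^{m+2D}$ with the following properties.*

*(a) For every $h$, the variable $\langle\pi(y_h),c\rangle$ has the same law for $c\sim\nu^+_\ell$ as for $c\sim\nu_\ell^-$.*

*(b) For every active $v$ with label $\ell$, the integral $\int\psi(\langle\pi_v,c\rangle)\,d(\nu_\ell^+-\nu_\ell^-)$ equals $1/V$ if $v\in U$, and $0$ otherwise.*

*(c) Under either measure, every coordinate $Z$ of $c$ satisfies $\mathbb E\big[|Z|\,\mathbf 1_{|Z|>W}\big]\le q2^{-r}$.*

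*Proof.* Write $c=(\beta,\xi)\in\mathbb R^m\times\mathbb R^{2D}$. Let $U_j$ be the set of indices in $U$ with label $\ell$ and direction $j$, so that $|U_j|\le q$. Define
$$T_j(\xi)=\sum_{v\in U_j}e^{\mathrm i\omega_j\langle x_v,\xi\rangle},\qquad M(\xi)=\max\big(1,|T_1(\xi)|,\dots,|T_m(\xi)|\big)\le q .$$
With $\mu$ from Lemma 3, let $\lambda$ be the signed measure with density
$$\kappa(\xi)\,M(\xi)\int\prod_{j=1}^m\left[\kappa(\beta_j)\Big(1+\frac{s}{M(\xi)}\,\mathrm{Re}\big(T_j(\xi)e^{\mathrm i\omega_j\beta_j}\big)\Big)\right]d\mu(s).$$

*Total variation.* Fix $\xi$ and $s\in[-1,1]$. The $j$th bracket lies between $0$ and $2\kappa(\beta_j)$, and it integrates to one because $\hat\kappa(\omega_j)=0$. By Lemma 2 and $m\le2^r$,
$$\int M(\xi)\kappa(\xi)\,d\xi\le1+\big(m(rq)^r\big)^{1/(2r)}\le1+\sqrt{2rq}\le2\sqrt{rq}.$$
Hence $\|\lambda\|\le V$. The same properties of the brackets, together with $M\le q$, show that every one-coordinate marginal of $|\lambda|$ has density at most $2rq\,\kappa$.

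*Fourier transform.* Let $\theta$ be non-resonant. For fixed $\xi$, the Fourier transform in $\beta$ of the product of the brackets is
$$\prod_{j=1}^m\Big(\hat\kappa(\theta_j)+\frac{s}{2M}\big(T_j\,\hat\kappa(\theta_j+\omega_j)+\overline{T_j}\,\hat\kappa(\theta_j-\omega_j)\big)\Big).$$
This is a polynomial in $s$. If some $j$ is neither quiet nor loud, it is the zero polynomial. Otherwise at most $r$ indices are loud, and only their factors depend on $s$. In both cases its degree is at most $r$, so integration against $\mu$ returns its derivative at $s=0$. Multiplying by $M(\xi)\kappa(\xi)$ and transforming in $\xi$ gives
$$\hat\lambda(\theta)=\frac12\sum_{j=1}^m\sum_{v\in U_j}\big(\hat\kappa(\theta+\omega_j\pi_v)+\hat\kappa(\theta-\omega_j\pi_v)\big).\tag{4}$$

*The two measures.* Taking $\theta=0$ in (4) shows that $\lambda$ has total mass zero. Therefore
$$\nu_\ell^\pm=\frac2V\lambda_\pm+\Big(1-\frac{\|\lambda\|}V\Big)\delta_0$$
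are probability measures, where $\delta_0$ is the point mass at $0$. Their difference is $2\lambda/V$.

For (a), Lemma 7 lets us apply (4) at $\theta=\tau\pi(y_h)$ for every real $\tau$. A nonzero term would require $\|\tau\pi(y_h)\pm\omega_j\pi_v\|_\infty<1/4$ for some $v\in U_j$. Dividing by $\mp\omega_j$ would show that $y_h$ covers $v$, contrary to the definition of $U$. So $\hat\lambda$ vanishes at all multiples of $\pi(y_h)$, and the two laws have the same characteristic function.

For (b), the integer vectors $\pi_v$ and $2\pi_v$ have at most one loud index, so they are not resonant. By (4), the sum $\hat\lambda(\pi_v)+\hat\lambda(2\pi_v)$ is $1/2$ if $v\in U$ and $0$ otherwise. Its real part is $\int\psi(\langle\pi_v,c\rangle)\,d\lambda$.

For (c), the bound on the marginals and Lemma 1 give an expectation of at most $\frac2V\cdot2rq\cdot2^{-r}\le q2^{-r}$. $\square$

**Step Three.** We now connect these distributions to clustering. For $c=(\beta,\xi)$ and a label $\ell$, let
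$$a_\ell(c)=\Big(0,\ Re_\ell,\ -\frac{\beta}{4H},\ -\frac{R\sqrt D\,\xi}{4H},\ 0\Big).$$
For every $y\in\mathbb R^d$,
$$\langle y,a_\ell(c)\rangle=R\,y^{(2)}_\ell-\frac R{4H}\langle\pi(y),c\rangle,\qquad\|a_\ell(c)\|^2\le R^2\Big(1+\frac{\|c\|_\infty^2}{W^2}\Big).\tag{5}$$

A *configuration* $\mathbf c=(c_1,\dots,c_K)$ consists of one vector per label. Let $\|\mathbf c\|_\infty=\max_\ell\|c_\ell\|_\infty$, and call $\mathbf c$ *tame* if $\|\mathbf c\|_\infty\le W$. A configuration defines a list of pairs $(a,\gamma)$:

- the pair $(a_{i,j},3R^2)$ for every anchor outside the active block;
- the pair $(a_\ell(c_\ell),2R)$ for every label $\ell$.

The list has $(N-1)m+K\le2K-1$ entries. Writing $\ell(v)$ for the label of $v$, define
$$A(y,\mathbf c)=\min_{(a,\gamma)}\big(\gamma-2\langle y,a\rangle\big),\qquad X(\mathbf c)=\sum_{v\text{ active}}\psi\big(\langle\pi_v,c_{\ell(v)}\rangle\big).$$

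Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let
$$\Psi(\sigma)=\zeta(\sigma/R)\,\psi(2H\sigma/R).$$

**Lemma 9.** *If $\mathbf c$ is tame, then $\sum_v\Psi(A(p_v,\mathbf c))=X(\mathbf c)$. For any $\mathbf c$, the two sides differ by at most $4n$.*

*Proof.* The second claim holds because $|\Psi|,|\psi|\le2$. Let $\mathbf c$ be tame. If $v$ is not active, its own anchor gives $A(p_v,\mathbf c)\le3R^2-10R^2<-R$, so its term vanishes.

Let $v$ be active. For every label $\ell$ we have $|\langle\pi_v,c_\ell\rangle|\le(D+1)W\le H$. By (5), the pair of label $\ell(v)$ has value $\frac R{2H}\langle\pi_v,c_{\ell(v)}\rangle\in[-R/2,R/2]$. Every other label has value at least $3R/2$, and every anchor in the list has value at least $R^2\ge R$. The minimum is thus attained at $\ell(v)$, and $\Psi(A(p_v,\mathbf c))=\psi(\langle\pi_v,c_{\ell(v)}\rangle)$. $\square$

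Since $t<n$, there is a unit vector $o$, supported on the last $n$ coordinates, that is orthogonal to all $y_h$. It is also orthogonal to all $p_v$ and to every $a$ in the list. Let
$$\mathcal B=\{(b,\sigma):\ |\sigma|\le R,\ \ 0\le b-\sigma-2R^2\le1\}.$$

**Lemma 10.** *Let $\eta=1$ if $\mathbf c$ is tame, and $\eta=1/\|\mathbf c\|_\infty$ otherwise. For every $(b,\sigma)\in\mathcal B$ there is a local solution $\mathcal S_{b,\sigma}$ such that*
$$\mathrm{dist}(y,\mathcal S_{b,\sigma})^2=\|y\|^2+b+\eta\min\big(0,A(y,\mathbf c)-\sigma\big)\qquad\text{for all }y\perp o.\tag{6}$$
*If $\mathbf c$ is tame, this solution is cheap.*

*Proof.* On $\mathcal B$ we have $R^2\le b\le4R^2$, and $0\le\gamma-\sigma\le4R^2$ for every pair in the list. Take the center $\sqrt b\,o$ and, for each pair $(a,\gamma)$, the center
$$\eta a+\sqrt{b+\eta(\gamma-\sigma)-\eta^2\|a\|^2}\;o .$$

We check that the radicands are nonnegative. Suppose first that $\mathbf c$ is tame. For an anchor, $\|a\|^2=5R^2$ and the radicand is $b-\sigma-2R^2\in[0,1]$. For a label, $\|a\|^2\le2R^2\le b-\sigma$ by (5). If $\mathbf c$ is not tame, then every pair has $\|a\|\le R\|\mathbf c\|_\infty$, so $\eta^2\|a\|^2\le R^2\le b$.

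There are at most $2K$ centers, each of squared norm at most $8R^2$, so the solution is local. The squared distances from $y\perp o$ to the centers are $\|y\|^2+b$ and $\|y\|^2+b+\eta(\gamma-2\langle y,a\rangle-\sigma)$. This proves (6).

If $\mathbf c$ is tame, every inactive point is within distance $\sqrt3$ of the center built from its anchor. The $n/N$ active points cost at most $(6R)^z$ each. The total is at most $3^{z/2}n+6^zn\le2\cdot6^zn$. $\square$

**Lemma 11.** *There are bounded continuous functions $F_1,\dots,F_t:\mathbb R\to\mathbb R$ such that $Y(\mathbf c)=\sum_hF_h(A(y_h,\mathbf c))$ satisfies*
$$|X(\mathbf c)-Y(\mathbf c)|=\begin{cases}O(\varepsilon nH^2R^{1-z})&\text{if }\mathbf c\text{ is tame},\\ O(nH^2R^2\|\mathbf c\|_\infty)&\text{otherwise}.\end{cases}$$

*Proof.* Put
$$g_h(x)=f_h\Big(\sqrt{\max(0,\|y_h\|^2+x)}\Big),\qquad g(x)=\max(0,5R^2+2+x)^{z/2}.$$
Fix a smooth probability density $\varphi$ supported in $[0,1]$. For $|\sigma|\le R$ let
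$$\varrho(\sigma)=\int g'(b)\,\varphi(b-\sigma-2R^2)\,db=\frac z2\int_0^1(7R^2+2+\sigma+u)^{z/2-1}\varphi(u)\,du .$$
The base of the power lies in $[6R^2,11R^2]$, so $\varrho=\Theta(R^{z-2})$ and $|\varrho'|=O(R^{z-4})$.

Let $\vartheta=\Psi'/\varrho$ on $[-R,R]$ and $\vartheta=0$ elsewhere. Since $|\Psi'|=O(H/R)$ and $|\Psi''|=O(H^2/R^2)$,
$$\int|\vartheta|=O(HR^{2-z}),\qquad\int|\vartheta'|=O(H^2R^{1-z}).\tag{7}$$
The function $\chi(b,\sigma)=\varphi(b-\sigma-2R^2)\,\vartheta(\sigma)$ is smooth and supported in $\mathcal B$. Define
$$F_h(a)=-\iint_{\sigma<a}g_h(b)\,\partial_b\chi\,db\,d\sigma .$$
These functions are bounded and continuous, and they do not depend on $\mathbf c$. With $g$ in place of $g_h$, integration by parts in $b$ gives
$$-\iint_{\sigma<a}g(b)\,\partial_b\chi\,db\,d\sigma=\int_{-\infty}^a\Psi'(\sigma)\,d\sigma=\Psi(a).$$

Now fix $\mathbf c$, take $\eta$ from Lemma 10, and let
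$$J=\partial_b\chi+\eta^{-1}\partial_\sigma\chi=(1-\eta^{-1})\,\varphi'\vartheta+\eta^{-1}\varphi\,\vartheta' .$$
Note that $\iint J=0$. By (6), the term of $y_h$ in $E(\mathcal S_{b,\sigma})$ is $g_h\big(b+\eta\min(0,A(y_h,\mathbf c)-\sigma)\big)$. The cost of $p_v$ has the same form with $g$. Applying Lemma 4 to every term yields
$$Y(\mathbf c)-\sum_v\Psi(A(p_v,\mathbf c))=-\iint_{\mathcal B}\mathrm{err}(\mathcal S_{b,\sigma})\,J\,db\,d\sigma .$$
The offset drops out because $\iint J=0$. For the same reason, the absolute value of the right-hand side is at most $\iint|J|$ times the oscillation of $\mathrm{err}$ on the solutions $\mathcal S_{b,\sigma}$.

If $\mathbf c$ is tame, then $\iint|J|=O(H^2R^{1-z})$ by (7), and the oscillation is $O(\varepsilon n)$ by (i). Otherwise $\iint|J|=O(H^2R^{2-z}\|\mathbf c\|_\infty)$, and the oscillation is $O(\varepsilon nR^z)$ by (ii). Lemma 9 completes the proof. $\square$

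**Combining it All.**

*Proof of Lemma 5.* Let $\mathbb E^+$ denote expectation when the vectors $c_\ell\sim\nu_\ell^+$ are drawn independently, and define $\mathbb E^-$ likewise.

By (5), $A(y_h,\mathbf c)$ depends on $\mathbf c$ only through the $K$ independent variables $\langle\pi(y_h),c_\ell\rangle$. Lemma 8(a) therefore gives $\mathbb E^+Y=\mathbb E^-Y$. Lemma 8(b) gives $\mathbb E^+X-\mathbb E^-X=|U|/V$. Hence
$$|U|/V\le\mathbb E^+|X-Y|+\mathbb E^-|X-Y| .$$
By Lemma 8(c) and (2),
$$\mathbb E^\pm\big[\|\mathbf c\|_\infty\mathbf 1_{\|\mathbf c\|_\infty>W}\big]\le K(m+2D)\,q\,2^{-r}\le\varepsilon R^{-z-1}.$$
Lemma 11 now shows that $|U|/V=O(\varepsilon nH^2R^{1-z})$. Substituting (3) and the values of $V$ and $H$, and then using (1), we get
$$1=O\big(\varepsilon\sqrt{mq}\;r^{15/2}\big)=O(r^{-1/2}).$$
Since $r\ge C$, this is false when $C$ is large enough. $\square$

### 4.3 Combining the subinstances

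We keep the parameters of Section 4.2, with $C$ now fixed.

**Lemma 12.** *If $k\ge2K$, there is a finite set $P\subset\mathbb R^d$ for which every generalized $(\varepsilon,k,z)$-coreset has size at least $kNmq/32$.*

*Proof.* Let $G=\max(1,\lfloor k/(2K+2)\rfloor)$, so that $G\ge k/(8K)$. As $n=NKmq$, it suffices to rule out size $t\le Gn/4$. If $G=1$, take $P=P_0$. A generalized coreset for it satisfies (i) and (ii), so Lemma 5 applies.

Let $G\ge2$. Choose $B\ge1$ so large that a uniformly random unit vector $u\in\mathbb R^d$ has $\Pr[|u_1|<1/B]<1/(G^2n)$. Put $\Lambda=9RB$. Choose points $\tau_1,\dots,\tau_G$ at pairwise distance at least $3\Lambda^2$, and let
$$P=\bigcup_{i=1}^G(P_0+\tau_i).$$

Suppose $E$ is a generalized coreset for $P$ of size $t\le Gn/4$. By a union bound, some unit vector $u$ satisfies
$$|\langle y_h-\tau_i,u\rangle|\ge\|y_h-\tau_i\|/B\qquad\text{for all }h,i.$$
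Let $\Gamma$ consist of the $2G$ points $\tau_i\pm\Lambda u$. For local solutions $\mathcal S_1,\dots,\mathcal S_G$, consider
$$\mathcal S=\Gamma\cup\bigcup_{i=1}^G(\mathcal S_i+\tau_i),$$
which has at most $G(2K+2)\le k$ centers. A point of the $i$th copy is within $6R$ of $\mathcal S_i+\tau_i$ and at least $6R$ from all other centers. Thus $\mathrm{cost}(P,\mathcal S)=\sum_i\mathrm{cost}(P_0,\mathcal S_i)$.

Say that $y_h$ *belongs* to copy $i$ if $\|y_h-\tau_i\|<\Lambda^2$. Each $y_h$ belongs to at most one copy. Suppose that $y_h$ does not belong to copy $i$, and put $L=\|y_h-\tau_i\|$. Its squared distance to the nearer of the points $\tau_i\pm\Lambda u$ is at most
$$L^2-18RL+\Lambda^2\le L^2-6RL\le\mathrm{dist}(y_h,\mathcal S_i+\tau_i)^2 .$$
So $\mathcal S_i$ has no influence on $\mathrm{dist}(y_h,\mathcal S)$. It follows that $E(\mathcal S)=\Delta'+\sum_iE_i(\mathcal S_i)$, where $\Delta'$ is a constant and
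$$E_i(\mathcal S_i)=\sum_{y_h\text{ belongs to }i}f_h\Big(\min\big(\mathrm{dist}(y_h,\Gamma),\ \mathrm{dist}(y_h-\tau_i,\mathcal S_i)\big)\Big).$$
Each $E_i$ is an estimator in the sense of Definition 1. Write $\mathrm{err}_i=E_i-\mathrm{cost}(P_0,\cdot)$. The coreset guarantee reads
$$\Big|\Delta'+\sum_i\mathrm{err}_i(\mathcal S_i)\Big|\le\varepsilon\sum_i\mathrm{cost}(P_0,\mathcal S_i).$$

The $\mathcal S_i$ can be chosen independently, so the oscillation of $\sum_i\mathrm{err}_i$ is the sum of the individual oscillations. On cheap solutions this sum is at most $4\cdot6^z\varepsilon nG$, so at most $G/4$ copies violate (i). On local solutions it is at most $2\cdot6^z\varepsilon nR^zG$, so at most $G/8$ copies violate (ii). Finally, at most $G/2$ of the $E_i$ have size larger than $n/2$. Some copy avoids all three exceptions, which contradicts Lemma 5. $\square$

When $\varepsilon$ is too large for (1) to be satisfiable, a simple bound is enough.

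**Lemma 13.** *If $P$ consists of $k\ge2$ distinct points, every generalized $(\varepsilon,k,z)$-coreset for $P$ has size at least $k$.*

*Proof.* Suppose the size is less than $k$. For each $y_h$, mark one nearest point of $P$. Some $p\in P$ stays unmarked, so $E(P\setminus\{p\})=E(P)$. But the solution $P$ has cost zero, while $P\setminus\{p\}$ has positive cost. $\square$

*Proof of Theorem 1.* Let $Q=\varepsilon^{-2}r^{-16}$. Since $r=O(\log(1/\varepsilon))$, it suffices to prove a lower bound of
$$\Omega\Big(kQ\min\big(Q^{z/2},k^{z/(z+2)}\big)\Big).$$
If $Q<1$, this follows from Lemma 13, applied to $k$ points on a line. Otherwise, set
$$m=\max\Big(1,\Big\lfloor\min\big(Q,(k/4)^{2/(z+2)}\big)\Big\rfloor\Big),\qquad q=\lfloor Q/m\rfloor .$$
Then $q\ge1$ and $Q/2\le mq\le Q$, so (1) holds. If $m=1$, then $2K=2\le k$. If $m\ge2$, then $2K\le4m^{1+z/2}\le k$. Lemma 12 therefore gives a lower bound of
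$$\frac{kNmq}{32}\ge\frac{kQ\,m^{z/2}}{64}=\Omega\Big(kQ\min\big(Q^{z/2},k^{z/(z+2)}\big)\Big).$$
The dimension is $d=N+K+m+2D+n\le\varepsilon^{-O(z)}$. $\square$
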